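# THE BATCH-SIZE BARRIER FOR POLICY-LEVEL MIN-NORM UPDATES IN MULTI-OBJECTIVE PREFERENCE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The practical version of PreCo, an algorithm for preference control in multi-objective reinforcement learning, solves a min-norm problem afresh on each batch of policy-level gradients. We ask how far this design can be improved. We study all rules that, from a preference-aligned start, stay idle as long as each batch looks Pareto optimal on its own. With a fixed preference and exact values and advantages, this version of PreCo is such a rule.

Consider one-step problems with $m\ge2$ objectives, uniformly sampled batches of $B$ states, and $\tau$ epochs. For $2\log(2B)\le\tau\le2^m$, the best worst-case Pareto gap in this class is, up to universal constants,
$$\frac{\sqrt m}{B}\quad(B\ge m),\qquad\qquad \min\Big\{1,\sqrt{\frac{\log(em/B)}{B}}\Big\}\quad(B\le m).$$
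As $\tau\to\infty$, the gap tends to zero exactly when $B\ge m$, and for fixed $B\ge m$ its order is $\tau^{-1/(m-1)}$. The upper bounds are attained by a tabular max-min update and extend to discounted problems with a distribution-mismatch factor. A standard method that carries its weights between batches avoids the barrier even with $B=1$.

## 1 INTRODUCTION

Multi-Objective Reinforcement Learning (MORL) trains an agent for several rewards that may conflict. The Preference Control RL scheme (Anonymous; see also Yang et al., 2025), which we cite as [PCRL], seeks a Pareto optimal policy whose value is proportional to a user's preference. Its update, PreCo, combines the objective gradients through a min-norm problem. To save memory, it differentiates with respect to the policy's outputs on a batch of $B$ transitions. However, the convergence analysis in [PCRL] concerns a different procedure. Its Algorithm 1 carries a weight vector between iterations, and its Theorem 4.1 states a bound of $O(m^2\epsilon^{-2})$ updates for that algorithm. The practical Algorithm 2 fully re-solves for the weights on each batch.

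This raises the question of what re-solving costs. The weights act as exchange rates between objectives. Every batch may look optimal under its own exchange rates although no single rate works for all states. A min-norm rule then sees nothing to improve, and at an aligned policy the preference term vanishes too. We quantify this obstruction for every rule that stays idle on such batches, even one that knows the environment and may act arbitrarily afterwards. We call these rules *batch-gated*.

We assume a fixed preference, uniformly sampled states, and exact values and advantages. For one-step problems we prove three results about the best worst-case Pareto gap of a batch-gated rule (Theorem 4.3).

1. Between $2\log(2B)$ and $2^m$ epochs, the gap stays on a plateau, which we determine up to universal constants. For $B\ge m$ it is $\sqrt m/B$.
2. For $B<m$ the gap never vanishes.
3. For fixed $B\ge m$ it decays as $\tau^{-1/(m-1)}$ in the number $\tau$ of epochs.

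In the stationarity measure of [PCRL], re-solved PreCo can need $\Omega_{m,B}(\epsilon^{-m})$ updates (Corollary 4.1).

Stochastic min-norm methods were known to fail on some problems at a fixed batch size (Zhou et al., 2022; Fernando et al., 2023). The qualitative threshold $B=m$ has a classical counterpart in exchange economies (Madden, 1975; Graham et al., 1976). Our contribution is the quantitative law, with matching bounds in the batch size, the number of objectives and the training time in the ranges above. Appendix A discusses earlier work.

## 2 PRELIMINARIES

**Multi-objective reinforcement learning** We consider finite Multi-Objective Markov Decision Processes (MOMDPs) with $m\ge2$ objectives, $n$ states, a uniform initial state, discount $\gamma\in[0,1)$, and rewards $r(s,a)\in[0,1-\gamma]^m$. Policies are stationary and may be stochastic. The value from the initial distribution is $v^\pi\in[0,1]^m$. The vector advantage is
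$$A^\pi(s,a)=q^\pi(s,a)-v^\pi(s)\in[-1,1]^m,\qquad A^\pi(s,\pi')=\sum_a\pi'(a|s)A^\pi(s,a).$$
Let $\mu^\pi(s)=\sum_t\gamma^t\Pr_\pi(S_t=s)$. The performance difference identity (Kakade and Langford, 2002) is
$$v^{\pi'}-v^\pi=\sum_s\mu^{\pi'}(s)A^\pi(s,\pi').\tag{1}$$
The mismatch coefficient is $D=\max_{\pi,s}n\mu^\pi(s)\ge1$. A problem is *one-step* if $\gamma=0$, and then $D=1$.

**Preference control** Let $\mathcal W$ be the probability simplex in $\mathbb R^m$. A preference is a vector $p\in\mathcal W$ with positive entries. A policy is *aligned* if $v^\pi$ is a multiple of $p$. We measure optimality by the Pareto gap
$$\operatorname{gap}(\pi)=\max_{\pi'}\min_i\big(v_i^{\pi'}-v_i^\pi\big)\in[0,1].$$
This is the largest amount by which all objectives can be raised together.

**Policy-level min-norm updates** The similarity direction of [PCRL, Eq. (39)] is
$$\kappa(v)=\Big(\max_i\frac{v_i}{p_i}\Big)p-v.$$
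It is nonnegative and vanishes at aligned values. Let $\hat G$ be the matrix whose $m$ columns are the policy-level gradients on the batch. In each discrete-action version of the method [PCRL, Eqs. (26), (28), (33), (34)], every row of $\hat G$ is a linear combination of advantage vectors at sampled states. The update direction is
$$d^*=\hat G\big(w^*+\lambda\kappa(v^\pi)\big),\qquad w^*\in\arg\min_{w\in\mathcal W}\big\|\hat G(w+\lambda\kappa(v^\pi))\big\|_2.\tag{2}$$
It is then back-propagated to the parameters.

By *batch PreCo* we mean (2) with a fixed preference and exact values and advantages. The network and the schedule of $\lambda\ge0$ are arbitrary. So is the optimizer, provided it does not move while all gradients so far are zero. SGD and Adam without weight decay qualify.

Throughout, $c,C,C_0,\dots$ are positive universal constants, and unnumbered ones may change between occurrences. Logarithms are natural.

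## 3 LEARNING FROM ONE BATCH AT A TIME

Each update draws a fresh, uniformly random set $I$ of $B\le n$ states. Training for $\tau\ge1$ epochs means making $T=\lceil\tau n/B\rceil$ updates. We first define the class covered by the lower bounds, and then give the update that attains the upper bounds.

### 3.1 Blocked batches

**Definition 3.1.** *A batch $I$ is blocked at $\pi$ if some $w\in\mathcal W$ with positive entries satisfies $w^\top A^\pi(s,a)=0$ for all $s\in I$ and all actions $a$.*

**Definition 3.2.** *A training rule is batch-gated if, whenever it starts at an aligned policy, its value vector does not change before the first unblocked batch.*

Such a rule may use randomness, memory and full knowledge of the MOMDP. From the first unblocked batch onward it is unrestricted.

**Lemma 3.1.** *Batch PreCo is batch-gated, and its parameters do not move before the first unblocked batch. Every rule that changes the policy only at sampled states and never lowers an objective is also batch-gated.*

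### 3.2 Updating procedure

The *max-min update* uses the primal form of the min-norm problem, with the action simplices as the trust region.

1. Draw $I$ and evaluate the advantages at its states.
2. Among policies $\hat\pi$ that agree with $\pi$ outside $I$, solve the linear program
$$W(\pi,I)=\max_{\hat\pi}\min_i\sum_{s\in I}A_i^\pi(s,\hat\pi)\ \ge0.$$
3. Let $\nu(s,a)$ be the discounted occupancy measure of playing $\hat\pi$ at time zero and $\pi$ afterwards. Set $\pi^+(a|s)\propto\nu(s,a)$.

For one-step problems, the third step simply sets $\pi^+=\hat\pi$. For $\gamma>0$ it uses the transition kernel.

**Lemma 3.2.** *The policy $\pi^+$ agrees with $\pi$ outside $I$, and $v^{\pi^+}\ge v^\pi+\frac1nW(\pi,I)\mathbf 1$. Hence the max-min update is batch-gated, and it lowers the gap by at least $W(\pi,I)/n$.*

Both lemmas are proved in Appendix B.1.

## 4 THEORETICAL ANALYSIS

The bounds in this section are expressed through one function.

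**Definition 4.1.** *Let $\Lambda(N)=\sqrt{N\log(em/N)}$ for $1\le N\le m$, and $\Lambda(N)=\sqrt m$ for $N\ge m$. The plateau is*
$$\phi(m,B)=\min\{1,\Lambda(B)/B\}.$$

The function $\Lambda$ is nondecreasing, with $1\le\Lambda\le\sqrt m$.

### 4.1 Lower-bound analysis

**Theorem 4.1.** *Let $m\ge2$, $B\ge1$, $\tau\ge1$ and $p=\mathbf 1/m$. For each statement below, there is a one-step, two-action MOMDP in which the uniform policy is aligned and every batch-gated rule started from it satisfies the statement.*

*(a) $\mathbb E\operatorname{gap}(\pi_T)\ge c\,\phi(m,B)\,\tau^{-C/m}$.*

*(b) If $B\ge m$, then $\mathbb E\operatorname{gap}(\pi_T)\ge\tau^{-1/(m-1)}/(64B)$.*

*(c) If $B<m$, then $\operatorname{gap}(\pi_t)\ge1/(4m)$ for all $t$.*

*(d) If $B\le cm$, then $\operatorname{gap}(\pi_t)\ge c\,\phi(m,B)$ for all $t$.*

By (a), guaranteeing a gap of $\phi/K$ takes at least $(cK)^{m/C}$ epochs. The next result states the obstruction in the stationarity measure of [PCRL], where $G$ is the matrix of exact objective gradients.

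**Corollary 4.1.** *Let $n\ge\max\{m,B\}$. There is a one-step MOMDP, with one policy logit per state, in which the objective gradients, their Lipschitz constants, the variances of their unbiased batch estimates, and $\|G\|$ are bounded by universal constants, and in which the following holds. Started at zero logits with $p=\mathbf 1/m$, batch PreCo satisfies*
$$\mathbb E\min_{w\in\mathcal W}\|G(\pi_t)w\|_2\ge\epsilon:=\frac1{16n\sqrt m}\qquad\text{for all }t\le\tfrac12\big(16B\sqrt m\,\epsilon\big)^{-m}.$$
*If $B<m$, the inequality holds for all $t$.*

Thus no bound polynomial in $m$ and $1/\epsilon$ holds for batch PreCo at a fixed batch size. The environments are described in Section 5, and the proofs are in Appendix B.2.

### 4.2 Convergence analysis

We need to know how much of a global improvement is visible in a random batch. Fix $x_1,\dots,x_n\in[-1,1]^m$ with mean $\bar x\ge y\mathbf 1$, where $y\ge0$. Define
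$$V(I)=\max_{\alpha\in[0,1]^I}\min_i\sum_{s\in I}\alpha_sx_{s,i}=\min_{w\in\mathcal W}\sum_{s\in I}(w^\top x_s)_+.\tag{3}$$
The equality is the minimax theorem. Let $I_N$ be a uniformly random $N$-element subset of $[n]$.

**Lemma 4.1.** *For $1\le N\le n$, we have $\mathbb EV(I_N)\ge\frac12\big(Ny-C_2\Lambda(N)\big)$.*

A plain sample sum fluctuates on the scale $\sqrt N$. Choosing a separate step length $\alpha_s$ at each state keeps the loss at $O(\sqrt m)$, however large $N$ is. The next lemma handles batches that are too small for Lemma 4.1 to be useful.

**Lemma 4.2.** *For $m\le B\le N\le n$,*
$$\mathbb EV(I_B)\ge\binom Bm\binom Nm^{-1}\,\mathbb EV(I_N).$$

**Theorem 4.2.** *In every MOMDP of Section 2, and from every initial policy, the max-min update satisfies*
$$\mathbb E\operatorname{gap}(\pi_T)\le CD\,\phi(m,B)+e^{-\tau/(2D)}.\tag{4}$$
*If $B\ge m$, it also satisfies*
$$\mathbb E\operatorname{gap}(\pi_T)\le CD\,\frac{\sqrt m}{B}\Big(\frac D\tau\Big)^{1/(m-1)}+e^{-\tau/(16D)}.\tag{5}$$

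The proofs are in Appendices B.3 and B.4.

### 4.3 Optimality analysis

Fix $p=\mathbf 1/m$. Let $\mathcal R(m,B,\tau)$ be the infimum, over batch-gated rules, of the worst-case expected gap after $\tau$ epochs. The worst case ranges over one-step MOMDPs with at least $B$ states and over initial policies.

**Theorem 4.3.** *Let $m\ge2$ and $B\ge1$.*

*(a) If $2\log(2B)\le\tau\le2^m$, then*
$$c\,\phi(m,B)\le\mathcal R(m,B,\tau)\le C\,\phi(m,B).$$
*For $B\le cm$, the restriction $\tau\le2^m$ can be dropped.*

*(b) $\mathcal R(m,B,\tau)\to0$ as $\tau\to\infty$ if and only if $B\ge m$.*

*(c) If $B\ge m$, then for all sufficiently large $\tau$,*
$$\frac{1}{64B}\,\tau^{-1/(m-1)}\le\mathcal R(m,B,\tau)\le\frac{C\sqrt m}{B}\,\tau^{-1/(m-1)}.$$

This follows from Theorem 4.1 and Theorem 4.2 with $D=1$. For (a), note that $\tau^{-C/m}\ge2^{-C}$ and $e^{-\tau/2}\le1/(2B)\le\phi(m,B)$.

The barrier does not come from a lack of samples. The following standard multiplicative-weights argument (compare Agrawal and Devanur, 2015) shows that remembering the weights removes it.

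**Proposition 4.1.** *For one-step problems and $B=1$, a rule that carries one weight vector and changes the policy only at the sampled state achieves*
$$\mathbb E\operatorname{gap}(\pi_T)\le\max_\pi\min_iv_i^\pi-\mathbb E\min_iv_i^{\pi_T}\le\frac{1+\sqrt{\log m}}{\sqrt\tau}.$$

The proof is in Appendix B.5.

**Remark 4.1.** *Algorithm 1 of [PCRL] also carries its weights, and our lower bounds do not apply to it. They show that its analysis cannot be transferred to the re-solved version. The upper bounds of Theorem 4.2 concern the max-min update, and we do not claim that PreCo attains them.*

## 5 HARD ENVIRONMENTS

Both environments follow one template. Choose $\delta_1,\dots,\delta_k\in[-1,1]^m$ and $n\ge\max\{k,B\}$. Call the first $k$ states *active*, and put $\delta_s=0$ at the others. The problem is one-step, with rewards
$$r(s,a)=\tfrac12(\mathbf 1+a\delta_s),\qquad a\in\{-1,+1\}.$$
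The uniform policy has value $\frac12\mathbf 1$, so it is aligned with $p=\mathbf 1/m$.

**Lemma 5.1.** *Suppose that $\sum_s\delta_s=\sigma\mathbf 1$ with $\sigma>0$. Suppose also that every set of fewer than $j$ of the vectors $\delta_1,\dots,\delta_k$ is orthogonal to some positive weight vector. Then every batch-gated rule started at the uniform policy satisfies*
$$\mathbb E\operatorname{gap}(\pi_T)\ge\frac\sigma{2n}\Big(1-T\binom kj\Big(\frac Bn\Big)^j\Big).$$
*If $B<j$, then $\operatorname{gap}(\pi_t)\ge\sigma/(2n)$ for all $t$.*

### 5.1 Cycle

Take $k=m$ and
$$\delta_s=e_s-\tfrac12e_{s+1},$$
with indices modulo $m$. Each active state helps one objective at the expense of the next. The vectors sum to $\frac12\mathbf 1$.

The weight $w_i\propto2^i$ is orthogonal to $\delta_1,\dots,\delta_{m-1}$, and its cyclic shifts handle every other set of $m-1$ vectors. So Lemma 5.1 applies with $\sigma=1/2$ and $j=m$. A batch is blocked unless it contains the whole cycle.

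### 5.2 Signs

The cycle gives the right exponent of $\tau$, but its total gain $\sigma$ is only a constant. The second environment has a larger gain and still needs more than half of its active states in one batch.

**Lemma 5.2.** *There is $C_0\ge1$ such that, for every even $k\ge2$ with $m\ge C_0k$, there are $\delta_1,\dots,\delta_k\in[-1,1]^m$ with two properties:*

1. *They sum to $\sigma\mathbf 1$, where $\sigma\ge c\min\{k,\Lambda(k)\}$.*
2. *Any $k/2$ of them are orthogonal to some $w\in\mathcal W$ with $\min_iw_i\ge1/(2m)$.*

**Remark 5.1.** *In this environment, exact alignment is not needed to stop PreCo. Suppose that its similarity vector $\kappa\ge0$, possibly computed from an inexact value, satisfies $\lambda\|\kappa\|_\infty\le1/(2m)$. For a batch with at most $k/2$ active states, take $w$ from Lemma 5.2. Then $(1+\lambda\|\kappa\|_1)w-\lambda\kappa$ lies in $\mathcal W$ and makes the norm in (2) zero.*

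**Remark 5.2.** *The lower bounds hold for any discount: redraw the state uniformly after each step and multiply the rewards by $1-\gamma$. They also hold for batches drawn with replacement, since $j$ given states still all appear with probability at most $(B/n)^j$.*

## 6 CONCLUSION

Re-solving a min-norm problem on every batch has a worst-case cost that tuning the preference term cannot remove. On one-step problems, batch-gated rules face a plateau of order $\phi(m,B)$, need $B\ge m$ to converge, and then have optimal exponent $1/(m-1)$. These results concern a fixed preference and constructed environments, and they do not show that the benchmarks of [PCRL] behave this way. Beyond $2^m$ epochs, the sharp dependence on $m$ remains open for $B>cm$. In particular, the constants in Theorem 4.3(c) differ by a factor of order $\sqrt m$.

## REFERENCES

K. Adiprasito, I. Bárány, N. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.

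R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.

Anonymous. Customizing reinforcement learning agent with multi-objective preference control. Manuscript. Cited as [PCRL]; equation, algorithm and theorem numbers refer to this version.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA). INRIA Report RR-6953, 2009.

H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen. Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*, 2023.

R. Frongillo and M. Reid. Convergence analysis of prediction markets via randomized subspace descent. *NeurIPS*, 2015.

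A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 2002.

S. Goldman and R. Starr. Pairwise, t-wise, and Pareto optimalities. *Econometrica*, 1982.

D. Graham, L. Jennergren, D. Peterson, and E. Weintraub. Trader-commodity parity theorems. *J. Economic Theory*, 1976.

S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

C. Huang and L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

G. Kalai. Intersection patterns of convex sets. *Israel J. Math.*, 1984.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

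T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

S. Liu and L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Ann. Oper. Res.*, 2021.

P. Madden. Efficient sequences of non-monetary exchange. *Review of Economic Studies*, 1975.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

M. Puterman. *Markov Decision Processes*. Wiley, 1994.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *FOCS*, 2014.

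O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.

G. Smirnov and R. Vershynin. Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026.

J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.

T. Tran and L. N. Vicente. Stochastic block coordinate and function alternation for multi-objective optimization and learning. arXiv:2605.12432, 2026.

P. Xiao, H. Ban, and K. Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. *NeurIPS*, 2023.

Y. Yang, T. Zhou, M. Pechenizkiy, and M. Fang. Preference controllable reinforcement learning with advanced multi-objective optimization. *ICML*, 2025.

S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, and W. Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*, 2022.

## A RELATED WORKS

### A.1 Multi-objective optimization

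PreCo builds on MGDA (Désidéri, 2009). Solving the min-norm problem before full back-propagation goes back to Sener and Koltun (2018). Re-solving it on a minibatch gives a biased direction. Known remedies include growing batches (Liu and Vicente, 2021; see Chen, 2026, and Huang and Chen, 2026, for improved rates) and carrying information between iterations (Zhou et al., 2022; Fernando et al., 2023; Xiao et al., 2023). These works give upper bounds or examples of nonconvergence. We know of no earlier matching bounds for a fixed batch of states. Tran and Vicente (2026) analyze block updates through a weighted sum of the objectives, which does not require a common improvement within each block.

### A.2 Exchange in small groups

Viewing states as traders and objectives as goods turns a batch update into a trade within a small group. Under suitable convexity and regularity assumptions, optimality within all groups of $m$ traders implies Pareto optimality with $m$ goods (Madden, 1975; Graham et al., 1976; see also Goldman and Starr, 1982). Our cycle is a version of the familiar failure of a double coincidence of wants. Frongillo and Reid (2015) obtain rates for market dynamics that descend a single potential. Fractional and dimension-free Helly theorems (Kalai, 1984; Adiprasito et al., 2020) are geometric relatives of Lemmas 4.1 and 4.2.

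### A.3 Reweighting and discrepancy

Reis and Rothvoss (2022) use discrepancy to approximate a mean by a *chosen* subset. For a *random* sample in dimension $m$, Hayakawa (2026) obtains an $O(m/N)$ convex-hull approximation for vectors of bounded Euclidean norm. Smirnov and Vershynin (2026) correct random sets to have low discrepancy. We need bounded step lengths and a sharp coordinatewise error, so we prove Lemma 4.1 directly. The proof combines offset symmetrization (Liang et al., 2015), the entropy method of Spencer (1985), and Gaussian projections in the spirit of Rothvoss (2014).

The polytope inclusion behind Lemma 5.2 is of a known type (Giannopoulos and Hartzoulaki, 2002). We include a short proof using the block argument of Montgomery-Smith (1990).

## B THEORETICAL PROOFS

### B.1 Proof for Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $w$ witness a blocked batch. Then $\hat Gw=0$. At an aligned policy $\kappa=0$, so (2) gives $d^*=0$ and the parameter gradient is zero. By induction, the parameters stay fixed until the first unblocked batch.

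If $\pi'$ differs from $\pi$ only on a blocked batch, then (1) gives $w^\top(v^{\pi'}-v^\pi)=0$. Since $w$ is positive, $v^{\pi'}\ge v^\pi$ forces equality. ∎

*Proof of Lemma 3.2.* Playing $\hat\pi$ once and then $\pi$ has value
$$v^\pi+\frac1n\sum_{s\in I}A^\pi(s,\hat\pi).$$
Normalizing a discounted occupancy measure at each state gives a stationary policy with the same occupancy measure (Puterman, 1994, Section 6.9). So $\pi^+$ has this value. Outside $I$, actions are drawn from $\pi$ at all times, so $\pi^+=\pi$ there. The remaining claims follow from Lemma 3.1 and the definition of the gap. ∎

### B.2 Proof for Lemmas 5.1 and 5.2, Theorem 4.1 and Corollary 4.1

*Proof of Lemma 5.1.* Always playing $+1$ has value $(\frac12+\frac\sigma{2n})\mathbf 1$. So every policy with value $\frac12\mathbf 1$ has gap at least $\sigma/(2n)$.

At every policy, $A^\pi(s,a)$ is a scalar multiple of $\delta_s$. A batch with fewer than $j$ active states is therefore blocked. Any $j$ given states all lie in a batch with probability at most $(B/n)^j$, and with probability zero if $B<j$. A union bound over the sets of $j$ active states and over the $T$ updates finishes the proof. ∎

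*Proof of Lemma 5.2.* Let $1\le\ell\le k$ be an integer and put $2\theta=\sqrt{\ell/(8k)}$. Partition $[k]$ into $\ell$ blocks of size at most $2k/\ell$.

Fix $z\in\mathbb R^k$ and let $\xi$ be uniform on $\{\pm1\}^k$. For a block $L$, the sum $Z=\sum_{s\in L}z_s\xi_s$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\big(Z\ge\tfrac12\|z_L\|_2\big)\ge3/32>e^{-3}.$$
The blocks are independent, and $\|z_L\|_2\ge\sqrt{\ell/(2k)}\,\|z_L\|_1$. Hence
$$\Pr\big(z^\top\xi\ge2\theta\|z\|_1\big)>e^{-3\ell}.\tag{6}$$

We use the $\epsilon$-net theorem (Matoušek, 2002, Chapter 10). For a set system of VC dimension $d$ on a finite probability space and $\epsilon\le1/2$, some set of at most $C(d/\epsilon)\log(1/\epsilon)$ points meets every member of measure at least $\epsilon$. Halfspaces in $\mathbb R^k$ have VC dimension $k+1$. So there is a set $\mathcal N$ of at most $C_1ke^{4\ell}$ sign vectors that meets the halfspace in (6) for every $z$. We may take $C_1\ge1$.

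Set $C_0=2e^4C_1$ and
$$\ell=\min\Big\{k,\Big\lfloor\tfrac14\log\frac m{2C_1k}\Big\rfloor\Big\}.$$
Since $m\ge C_0k$, we have $\ell\ge1$, $2|\mathcal N|\le m$, and $\ell\ge c\min\{k,\log(em/k)\}$.

Let $H=\{z\in\mathbb R^k:\sum_sz_s=0\}$. List the orthogonal projections onto $H$ of the vectors in $\mathcal N$ and of their negatives, and pad the list with zeros. This gives $b_1,\dots,b_m\in H\cap[-2,2]^k$ with $\sum_ib_i=0$ and
$$\max_iz^\top b_i\ge2\theta\|z\|_1\qquad\text{for all }z\in H.$$
By separation within $H$, the convex hull of the $b_i$ contains $2\theta h$ for every $h\in H\cap[-1,1]^k$.

Define $\delta_{s,i}=(\theta+b_{i,s})/3\in[-1,1]$. Then $\sum_s\delta_s=(k\theta/3)\mathbf 1$, and $k\theta/3\ge c\sqrt{k\ell}$. This proves property 1.

Given $k/2$ indices, let $h$ be $-1$ on them and $+1$ elsewhere. Choose $w'\in\mathcal W$ with $\sum_iw'_ib_i=2\theta h$, and put $w=\frac12w'+\frac1{2m}\mathbf 1$. Then $w^\top\delta_s=\theta(1+h_s)/3$, which vanishes on the given indices. This proves property 2. ∎

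*Proof of Theorem 4.1.* We apply Lemma 5.1 throughout, using $T\le2\tau n/B$.

For (c), use the cycle with $n=m$.

For (b), use the cycle with $n=\lceil B(4\tau)^{1/(m-1)}\rceil$. Then
$$T(B/n)^m\le2\tau(B/n)^{m-1}\le\tfrac12.$$
The expected gap is at least $1/(8n)$, and $n\le8B\tau^{1/(m-1)}$.

For (d), suppose $m\ge2C_0B$. Use Lemma 5.2 with $k=n=2B$ and $j=B+1$. At all times the gap is at least $\sigma/(4B)\ge c\phi(m,B)$. This also proves (a) in that range.

To finish (a), recall that $\phi(m,B)\le\min\{1,\sqrt m/B\}$. If $m<2C_0$, then $m$ is bounded, and (a) follows from (b) or (c).

The remaining case is $2C_0\le m<2C_0B$. Let $k$ be the largest even integer at most $m/C_0$, so that $m/(2C_0)\le k<2B$. Use Lemma 5.2 with
$$j=k/2+1,\qquad n=\lceil4B(4\tau)^{2/k}\rceil\le32B\tau^{2/k}.$$
Then
$$T\binom kj(B/n)^j\le2\tau\,2^k(B/n)^{k/2}\le\tfrac12.$$
Since $\sigma\ge c\sqrt k$, the expected gap is at least $\sigma/(4n)\ge c(\sqrt m/B)\tau^{-4C_0/m}$. ∎

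*Proof of Corollary 4.1.* Use the cycle, and let $\vartheta_s$ be the logit of action $+1$ at state $s$. Then
$$v=\tfrac12\mathbf 1+\frac1{2n}\sum_{s\le m}\tanh(\vartheta_s/2)\,\delta_s.$$
The first two derivatives of $\tanh$ are bounded, $\|\delta_s\|_2\le2$, and $n\ge m$. This gives the bounds on the gradients, their Lipschitz constants and $\|G\|$. The estimate $\frac1B\sum_{s\in I}A_i^\pi(s,a_s)\nabla\log\pi(a_s|s)$, with $a_s\sim\pi(\cdot|s)$, is unbiased and has norm at most one.

At $\vartheta=0$, the rows of $G$ are $\delta_s^\top/(4n)$. For every $w\in\mathcal W$, the vector $Gw$ has at most $m$ nonzero entries, and they sum to $1/(8n)$. Hence $\|Gw\|_2\ge2\epsilon$.

By Lemma 3.1, the parameters are still zero after $t$ updates with probability at least $1-t(B/n)^m$, and surely if $B<m$. Finally, $B/n=16B\sqrt m\,\epsilon$. ∎

### B.3 Proof for Lemmas 4.1 and 4.2

We first show that a bounded correction gives a Gaussian vector small discrepancy. We use two facts about a standard Gaussian vector $g$ and a Lipschitz function $f$ (Ledoux, 2001; Pisier, 1986):
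$$\mathbb Ee^{f(g)-\mathbb Ef(g)}\le e^{\operatorname{Lip}(f)^2/2},\tag{7}$$
$$\|f(g)-\mathbb Ef(g)\|_{L_q}\le2\sqrt q\,\big\|\,\|\nabla f(g)\|_2\big\|_{L_q}\qquad(q\ge2).\tag{8}$$

**Lemma B.1.** *For $X\in[-1,1]^{N\times m}$ and a standard Gaussian $g\in\mathbb R^N$,*
$$\mathbb E\min_{\|u\|_\infty\le1/4}\|X^\top(g-u)\|_\infty\le C\Lambda(N).$$

*Proof.* For $j\ge0$, set
$$h_j=64^{-j}\min\{m,N\},\qquad\eta_j=2^{-j-3},\qquad q_j=2\log(m/h_j)+12,\qquad t_j=\frac{12e\sqrt{q_jh_j}}{\eta_j}.$$
Let $J$ be the first index with $q_J>h_J$, and let $K_j=\{z:\|X^\top z\|_\infty\le t_j\}$.

Write $\Pi$ for Euclidean projection. Let $u_0$ be the projection of $g$ onto the column space of $X$, and define
$$z_j=u_j-\Pi_{[-\eta_j,\eta_j]^N}u_j,\qquad u_{j+1}=z_j-\Pi_{K_j}z_j.$$
For a symmetric closed convex set $K$, the map $\mathrm{Id}-\Pi_K$ is odd and 1-Lipschitz. Hence every $u_j$ and $z_j$ is an odd, 1-Lipschitz function of $g$.

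We claim that
$$\mathbb E\|u_j\|_2^2\le h_j\qquad(0\le j\le J).\tag{9}$$
For $j=0$, the left side is the rank of $X$. Assume (9) for some $j<J$, and drop the subscript $j$. Then $12\le q\le h$.

*Moments.* Let $f_i=(X^\top z)_i$, which has mean zero by oddness. A coordinate $z_b$ vanishes near any $g$ at which $|u_b|<\eta$. There are at most $\|u\|_2^2/\eta^2$ other coordinates. Since $|X_{bi}|\le1$ and $z$ is 1-Lipschitz, we get $\|\nabla f_i\|_2\le\|u\|_2/\eta$ almost everywhere.

Applying (8) to $\|u\|_2$ bounds its $L_q$ norm by $\sqrt h+2\sqrt q\le3\sqrt h$. Applying (8) to $f_i$ then gives
$$\|f_i\|_{L_q}\le6\sqrt{qh}/\eta=t/(2e).$$

*Entropy.* Let $Q_i$ be a nearest integer to $f_i/t$. Then $|Q_i|\le(2|f_i|/t)^q$, so $\mathbb E|Q_i|\le e^{-q}$. Compare the law of $Q_i$ with the distribution on $l\in\mathbb Z$ proportional to $e^{-q|l|}$. Gibbs' inequality bounds its Shannon entropy by
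$$\mathsf H(Q_i)\le q\,\mathbb E|Q_i|+\log\frac{1+e^{-q}}{1-e^{-q}}\le(q+3)e^{-q}\le3e^{-q/2}.$$
So $Q=(Q_1,\dots,Q_m)$ has entropy at most $3me^{-q/2}=3e^{-6}h$.

*Distance.* Consider a level set of $Q$ with probability $\beta>0$, and let $\bar z$ be the conditional mean of $z$ on it. On this set, each $f_i$ and its conditional mean lie in one interval of length $t$. Thus $z-\bar z\in K_j$, and
$$\|u_{j+1}\|_2=\operatorname{dist}(z,K_j)\le\|\bar z\|_2.$$
Jensen's inequality on the level set, followed by (7), gives
$$\beta e^{\|\bar z\|_2^2}\le\mathbb Ee^{\bar z^\top z}\le e^{\|\bar z\|_2^2/2}.$$
Hence $\|\bar z\|_2^2\le2\log(1/\beta)$. Averaging over the level sets,
$$\mathbb E\|u_{j+1}\|_2^2\le2\mathsf H(Q)\le6e^{-6}h\le h/64.$$
This proves (9).

Now put $u^*=\sum_{j\le J}(u_j-z_j)$, so that $\|u^*\|_\infty\le\sum_j\eta_j\le1/4$. We have $X^\top g=X^\top u_0$ and
$$u_0-u^*=\sum_{j<J}\Pi_{K_j}z_j+z_J.$$
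Also $\|X^\top z_J\|_\infty\le\|z_J\|_1\le\|u_J\|_2^2/\eta_J$. The expectation of this is at most $h_J/\eta_J\le t_J$, because $h_J<q_J$. Therefore
$$\mathbb E\|X^\top(g-u^*)\|_\infty\le\sum_{j\ge0}t_j=96e\sqrt{h_0}\sum_{j\ge0}4^{-j}\sqrt{q_0+2j\log64}\le C\Lambda(N).\qquad∎$$

*Proof of Lemma 4.1.* Put $F_w(x)=w^\top\bar x-2(w^\top x)_+$. By (3) and $\bar x\ge y\mathbf 1$,
$$Ny-2V(I_N)\le\sup_{w\in\mathcal W}\sum_{s\in I_N}F_w(x_s).\tag{10}$$

We first pass to independent samples, as in Hoeffding (1963). Draw $N$ states independently and uniformly, and extend the set of drawn states at random to an $N$-element set $I_N$. This set is uniform. Given $I_N$, each of its elements was drawn once in expectation, by symmetry. By Jensen's inequality, the expectation of the right side of (10) is at most $\mathbb E\sup_w\sum_bF_w(X_b)$, where $X_1,\dots,X_N$ are the vectors of the drawn states.

Let $\psi(t)=t+\frac12|t|$. For real $t$ and $t'$,
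$$t'-2t_+=\psi(t')-\psi(t)-\tfrac12|t'|-\tfrac12|t|.$$
By Jensen's inequality, replace $\bar x$ in the $b$-th summand by an independent copy $X_b'$. Swap each pair $(X_b,X_b')$ according to an independent sign $\xi_b$, and split the supremum in two. This gives the upper bound
$$2\,\mathbb E\sup_w\sum_b\Big[\xi_b\psi(w^\top X_b)-\tfrac12|w^\top X_b|\Big].$$
By Jensen's inequality again, we may replace $\xi_b$ by $g_b/\mathbb E|g_b|$, with $g_b$ standard Gaussian. The function $\psi/\mathbb E|g_b|$ is 2-Lipschitz, because $\mathbb E|g_b|>3/4$.

The Sudakov–Fernique inequality says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007, Section 2.2). Apply it conditionally on the matrix $X$ with rows $X_b^\top$. The upper bound becomes
$$4\,\mathbb E\sup_{w\in\mathcal W}\Big[g^\top Xw-\tfrac14\|Xw\|_1\Big].$$
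For every $u$ with $\|u\|_\infty\le1/4$, the bracket is at most $(g-u)^\top Xw\le\|X^\top(g-u)\|_\infty$. Lemma B.1 completes the proof. ∎

*Proof of Lemma 4.2.* Condition on $I_N$, and draw $I_B$ uniformly from its $B$-element subsets. Let $\alpha$ attain $t=V(I_N)\ge0$, and put $u=\sum_s\alpha_sx_s-t\mathbf 1\ge0$. Then $(\alpha,t,u)$ belongs to the cone
$$\Big\{(\alpha',t',u')\ge0:\ \sum_{s\in I_N}\alpha'_sx_s-t'\mathbf 1-u'=0\Big\}.$$
This cone is cut from an orthant by $m$ equations, so each extreme ray has at most $m+1$ nonzero coordinates. Write $(\alpha,t,u)$ as a finite sum of vectors $(\alpha^l,t^l,u^l)$ on extreme rays. If $t^l>0$, then $\alpha^l$ has at most $m$ nonzero coordinates.

Keep the terms with $t^l>0$ and $\operatorname{supp}\alpha^l\subseteq I_B$. The sum of the kept $\alpha^l$ lies between $0$ and $\alpha$, so it is feasible in (3). Hence $V(I_B)$ is at least the sum of the kept $t^l$. Each term with $t^l>0$ is kept with probability at least $\binom Bm/\binom Nm$, and $\sum_lt^l=V(I_N)$. ∎

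### B.4 Proof for Theorem 4.2

*Proof.* Fix the current policy $\pi$, and let $\pi'$ attain its gap. Set
$$y=\frac{\operatorname{gap}(\pi)}D,\qquad x_s=\frac{n\mu^{\pi'}(s)}D\,A^\pi(s,\pi')\in[-1,1]^m.$$
By (1), $\bar x\ge y\mathbf 1$. For $\alpha_s\in[0,1]$, the vector $\alpha_sx_s$ is the advantage of a mixture of $\pi(\cdot|s)$ and $\pi'(\cdot|s)$. So $W(\pi,I)\ge V(I)$. By Lemma 3.2, one update lowers $y$ by at least $V(I)/(nD)$.

Let $a_t=\mathbb E\operatorname{gap}(\pi_t)/D$ and $\rho=B/(4nD)$. Then $\rho\le1/4$, $\rho T\ge\tau/(4D)$ and $Da_0\le1$. Lemma 4.1 gives
$$a_{t+1}\le a_t-2\rho\big(a_t-C_2\Lambda(B)/B\big).$$
Iterating yields $Da_T\le C_2D\Lambda(B)/B+e^{-\tau/(2D)}$. Since the gap is at most one, (4) follows.

Now let $B\ge m$ and put $y_0=4eC_2\sqrt m/B$. We claim that
$$\mathbb EV(I_B)\ge\frac{By}4\min\big\{1,(y/y_0)^{m-1}\big\}.\tag{11}$$
Assume $y>0$ and let $N_0=\lceil2C_2\sqrt m/y\rceil$. If $B\ge N_0$, Lemma 4.1 gives $\mathbb EV(I_B)\ge By/4$.

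Otherwise let $N=\min\{N_0,n\}\ge B$. Then $\mathbb EV(I_N)\ge Ny/4$. This follows from Lemma 4.1 if $N=N_0$, and from $V([n])\ge ny$ if $N=n$. Moreover,
$$\frac{\binom Bm}{\binom Nm}=\frac BN\cdot\frac{\binom{B-1}{m-1}}{\binom{N-1}{m-1}}\ge\frac BN\Big(\frac{B-1}{e(N-1)}\Big)^{m-1}\ge\frac BN\Big(\frac y{y_0}\Big)^{m-1},$$
where we used $B-1\ge B/2$ and $N-1\le2C_2\sqrt m/y$. Lemma 4.2 now proves (11).

For $0\le\epsilon\le y_0$ and every $y\ge0$,
$$y\min\{1,(y/y_0)^{m-1}\}\ge(\epsilon/y_0)^{m-1}(y-\epsilon).$$
Apply this with the deterministic choice $\epsilon=\min\{y_0,a_t/2\}$, and take expectations over $\pi_t$. With $b_t=a_t/(2y_0)$, we obtain
$$b_{t+1}\le b_t\Big(1-\frac\rho2\min\{1,b_t^{m-1}\}\Big).$$

If $b_t\ge1$ for at least half of the indices $t<T$, then $Da_T\le e^{-\rho T/4}\le e^{-\tau/(16D)}$.

Otherwise $b_t<1$ for at least half of them. We may assume $b_T>0$. The sequence $b_t^{-(m-1)}$ is nondecreasing, and by Bernoulli's inequality each such step raises it by at least $\rho/2$. Hence
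$$b_T\le(\rho T/4)^{-1/(m-1)}\le16(D/\tau)^{1/(m-1)}.$$
Since $Da_T=2Dy_0b_T$, both cases give (5). ∎

### B.5 Proof for Proposition 4.1

*Proof.* At the sampled state $s_t$, choose $a_t\in\arg\max_aw_t^\top r(s_t,a)$ and put $r_t=r(s_t,a_t)$. Update $w_t$ by exponential weights, with $r_t$ as the loss vector. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$\min_i\sum_tr_{t,i}\ge\sum_tw_t^\top r_t-\sqrt{(T/2)\log m}.$$
Given the past, the mean of $w_t^\top r_t$ is $\max_\pi w_t^\top v^\pi$. This is at least $M:=\max_\pi\min_iv_i^\pi$.

At each visited state, let $\pi_T$ be the empirical distribution of the actions chosen there. If $N_s$ counts the visits to $s$, then
$$\mathbb E\Big\|v^{\pi_T}-\frac1T\sum_tr_t\Big\|_\infty\le\sum_s\mathbb E\Big|\frac{N_s}T-\frac1n\Big|\le\sqrt{n/T}\le\tau^{-1/2}.$$
Since $T\ge\tau$, these bounds give $M-\mathbb E\min_iv_i^{\pi_T}\le(1+\sqrt{\log m})/\sqrt\tau$. Finally, every policy satisfies $\min_iv_i^\pi+\operatorname{gap}(\pi)\le M$. ∎
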